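# A Short Proof of the Corrected Sensitivity Theorem for Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson (2004, Theorem 5) characterizes the Lipschitz stability of elastic demand traffic equilibria by a linear equilibrium problem, whose solution is also the directional derivative. The published proof is known to be invalid, and we show that the printed statement is false. We give a short proof of a corrected statement, for additive route costs and continuously differentiable cost and demand functions. If the linear problem determines link flows and least travel costs uniquely for every shift of its costs and demands, then these equilibrium quantities are locally unique, Lipschitz continuous, and B-differentiable. The converse holds if the joint Jacobian of costs and demands with respect to the parameter has full row rank. Uniqueness is global if the equilibrium sets are convex. Route flows need not be unique, and neither monotonicity nor invertibility of the demand function is assumed. Under the same solvability condition we also obtain Patriksson's criterion for the existence of a gradient.

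*Key words:* traffic equilibrium; elastic demand; sensitivity analysis; directional derivative

## Introduction

A planner who adjusts a toll or a capacity needs to know how link flows and travel costs will respond. The main theorem of Patriksson (2004), his Theorem 5, reduces this question to a linear traffic equilibrium problem. It asserts that the equilibrium is unique and Lipschitz continuous in the parameter exactly when the linear problem is uniquely solvable, and that the linear problem then yields the directional derivative. Robinson (2006) showed that the proof is invalid and concluded that the theorem had not been established.

The statement also needs two amendments. First, its rank condition must be a hypothesis of the equivalence, imposed on costs and demands jointly. Second, uniqueness must be understood locally unless the equilibrium sets are convex. Both amendments correspond to hypotheses of the general result on which Patriksson relies (his Theorem 3), and we show by examples that neither can be omitted. With them we prove the whole theorem. The direction used in applications, from the linear problem with arbitrary shifts to local uniqueness and the derivative, needs no rank condition.

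The proof rests on one identity. Near the reference point, the equilibria are *exactly* the solutions of the linear problem once the nonlinear remainder is placed in its constant term. For small route flow changes this can be read off route by route. Small changes are the only ones that matter, because the complementarity product depends on the route flows only through the link flows and demands. A single contraction argument, applied to this identity in both directions, then gives the equivalence. Beyond basic facts on polyhedral cones, we use only Carathéodory's theorem, the contraction principle, and the classical implicit function theorem.

Section 1 states the model. Section 2 reviews earlier work and proves two elementary tools. The main theorem is proved in §3 and the gradient criterion in §4. Section 5 contains the counterexamples, and §6 concludes.

## 1. The Equilibrium Conditions

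Let $\mathcal L$, $\mathcal C$, and $\mathcal R$ be the finite sets of links, origin–destination (OD) pairs, and routes. Let $\Lambda$ be the link–route incidence matrix and $\Gamma$ the route–OD incidence matrix. Link costs $t(\rho,v)$ and demands $g(\rho,\pi)$ depend on a parameter $\rho\in\mathbb R^d$ and on the link flows $v$ and OD costs $\pi$, respectively.

Put $x=(v,\pi)\in\mathbb R^n$, where $n=|\mathcal L|+|\mathcal C|$. The set $S(\rho)$ of equilibria consists of those $x$ for which some route flow $h$ satisfies
$$
\Lambda h=v,\qquad \Gamma^\top h=g(\rho,\pi),\qquad 0\le h\perp \Lambda^\top t(\rho,v)-\Gamma\pi\ge 0 .
$$
With
$$
A=\begin{pmatrix}\Lambda\\ \Gamma^\top\end{pmatrix},\qquad
a=\begin{pmatrix}v\\ g(\rho,\pi)\end{pmatrix},\qquad
b=\begin{pmatrix}t(\rho,v)\\ -\pi\end{pmatrix},
$$
these conditions become
$$
Ah=a,\qquad 0\le h\perp A^\top b\ge 0. \tag{1}
$$
The complementarity product $h^\top A^\top b=a^\top b$ is the same for all $h$ with $Ah=a$.

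Fix $\rho^*$, an equilibrium $x^*=(v^*,\pi^*)\in S(\rho^*)$, and any associated route flow $h^*$. Let $a^*,b^*$ be the corresponding values of $a,b$, and let $s^*=A^\top b^*$ be the vector of excess route costs. **Throughout, $t$ and $g$ are continuously differentiable near $(\rho^*,v^*)$ and $(\rho^*,\pi^*)$.** Their Jacobians are always evaluated at these points.

## 2. An Overview of Earlier Analyses and Tools

### 2.1. Previous Work

Robinson's (1980) theory of strong regularity concerns the entire solution of a variational inequality. Here that solution includes $h$, which is rarely unique. Qiu and Magnanti (1989) and Patriksson and Rockafellar (2003) overcome this obstacle and give sufficient conditions for directional differentiability when the demand function is invertible. Josefsson and Patriksson (2007) treat separable models, and Lu (2008) computes semiderivatives of link flows under perturbations of costs and demands.

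We know of no published correct proof of the full characterization. The shortest derivation that we can assemble from the literature combines five results:

1. the calculus of aggregated cones (Patriksson and Rockafellar 2003);
2. Robinson's reduction lemma for polyhedral normal cones (see Dontchev and Rockafellar 2014, Lemma 2E.4);
3. an implicit function theorem for equations on the graph of a normal cone mapping (Robinson 2013);
4. the Lipschitz behaviour of polyhedral multifunctions (Robinson 1981);
5. the theory of ample parameterizations (Dontchev and Rockafellar 2001).

We invoke none of them. Our Lemma 4 replaces the first two by a comparison of scalar complementarity conditions. It also puts the model in a form in which Lemma 2 does the work of the third and, with the classical implicit function theorem, of the fifth. Of the fourth, only the easy special case in Lemma 3 is needed.

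The ideas owe much to these sources. Lemma 2 is Robinson's (1980) contraction argument; see also Dontchev and Hager (1994). Lemma 3 is standard. Lemma 4 is a form of the reduction lemma, and its proof uses a conic case of Hoffman's (1952) bound. Obtaining the converse by solving for the parameter is the idea behind ample parameterization. First-order expansions of possibly nonunique solutions appear in Qiu and Magnanti (1989).

### 2.2. Two Elementary Tools

**Definition 1 (Regularity).** A set-valued mapping $Q$ is *regular* at a point $(\bar p,\bar x)$ of its graph if there are neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$ such that $Q(p)\cap V=\{q(p)\}$ for all $p\in U$, with $q$ Lipschitz continuous.

One may shrink $V$ at will, provided that $U$ is then shrunk as well. Regularity therefore depends only on the graph near $(\bar p,\bar x)$.

**Lemma 2 (Substitution).** *Let $Q$ be regular at $(0,0)$. Let $e(p,x)$ be continuously differentiable near $(0,0)$, with $e(0,0)=0$ and $\nabla_xe(0,0)=0$. Then $p\mapsto\{x\mid x\in Q(e(p,x))\}$ is regular at $(0,0)$.*

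**Proof.** Let $q$ be as in Definition 1. On a product $U\times V$ of small closed balls centred at zero, the inclusion is equivalent to $x=q(e(p,x))$. Since $q$ is Lipschitz and $\nabla_xe$ is small near the origin, the balls can be chosen so that, for some constant $\mu$,
$$
\|q(e(p,x))-q(e(\tilde p,\tilde x))\|\le \mu\|p-\tilde p\|+\tfrac12\|x-\tilde x\|
$$
on $U\times V$. Shrink $U$ until $\mu$ times its radius is at most half the radius of $V$. As $q(e(0,0))=0$, each map $q(e(p,\cdot))$ with $p\in U$ is then a contraction of $V$ into itself. It has a unique fixed point $x(p)$, and the displayed inequality gives $\|x(p)-x(\tilde p)\|\le2\mu\|p-\tilde p\|$. □

**Lemma 3 (Polyhedral Graphs).** *A function $q:\mathbb R^m\to\mathbb R^n$ whose graph is a finite union of polyhedral convex cones is positively homogeneous, piecewise linear, and Lipschitz continuous.*

**Proof.** Homogeneity is clear. Let $C$ be one of the cones. If $(0,y)\in C-C$, then $y=q(p)-q(p)=0$ for some $p$. The subspace $C-C$ is thus the graph of a linear map, which agrees with $q$ on the projection of $C$ to $\mathbb R^m$. These projections are polyhedral cones covering $\mathbb R^m$. Every segment therefore splits into finitely many subsegments, each lying in one of them. Summing over the subsegments shows that the largest norm of the linear maps is a Lipschitz constant. □

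## 3. Directional Differentiability

### 3.1. The Linear Problem

Given $z=(z_v,z_\pi)$ and $x'=(v',\pi')$ in $\mathbb R^n$, put
$$
a'=\begin{pmatrix}v'\\ z_\pi+\nabla_\pi g\,\pi'\end{pmatrix},\qquad
b'=\begin{pmatrix}z_v+\nabla_vt\,v'\\ -\pi'\end{pmatrix},\qquad s'=A^\top b'. \tag{2}
$$
Let $L(z)$ be the set of $x'$ for which some $h'$ satisfies $Ah'=a'$ and, for every route $r$,
$$
\begin{cases}
s'_r=0 & \text{if } h^*_r>0,\\
h'_r=0 & \text{if } s^*_r>0,\\
0\le h'_r\perp s'_r\ge0 & \text{if } h^*_r=s^*_r=0 .
\end{cases} \tag{3}
$$
Define the cones
$$
\begin{aligned}
T&=\{h'\mid h'_r\ge0 \text{ if } h^*_r=0\},\\
K&=\{h'\in T\mid h'_r=0\text{ if } s^*_r>0\},\\
K^+&=\{s'\mid s'_r=0\text{ if }h^*_r>0;\ \ s'_r\ge0\text{ if }h^*_r=s^*_r=0\}.
\end{aligned}
$$
For $h'\in K$ and $s'\in K^+$, every product $h'_rs'_r$ is nonnegative. Hence (3) is equivalent to
$$
h'\in K,\qquad s'\in K^+,\qquad h'^\top s'=0, \tag{4}
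$$
which says that $-s'$ is normal to $K$ at $h'$. Thus $L(z)$ is the solution set, in $(v',\pi')$, of the linear problem in Patriksson's Theorem 5(b)(ii). The solution set of his sensitivity problem (16) is
$$
D(\rho')=L(B\rho'),\qquad\text{where } B=\begin{pmatrix}\nabla_\rho t\\ \nabla_\rho g\end{pmatrix}\in\mathbb R^{n\times d}.
$$

The graphs of $L$ and $D$ are finite unions of polyhedral convex cones, and in particular they are closed. To see this, choose for each route in the last case of (3) which of $h'_r,s'_r$ is to vanish. What remains is a homogeneous system of linear equations and inequalities, from which $h'$ is eliminated by projection.

Now put $S_0(\rho')=S(\rho^*+\rho')-x^*$ and
$$
e(\rho',x')=\begin{pmatrix}t(\rho^*+\rho',v^*+v')-t(\rho^*,v^*)-\nabla_vt\,v'\\ g(\rho^*+\rho',\pi^*+\pi')-g(\rho^*,\pi^*)-\nabla_\pi g\,\pi'\end{pmatrix}.
$$
At the origin, $e=0$, $\nabla_{x'}e=0$, and $\nabla_{\rho'}e=B$.

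**Lemma 4 (Exactness of the Linear Problem).** *For all $(\rho',x')$ near the origin,*
$$
x'\in S_0(\rho')\iff x'\in L(e(\rho',x')). \tag{5}
$$

**Proof.** Take $z=e(\rho',x')$ in (2). Then $a^*+a'$ and $b^*+b'$ are exactly the values of $a$ and $b$ at $(\rho^*+\rho',x^*+x')$, and $a',b',s'$ tend to zero with $(\rho',x')$. By (1), the left side of (5) says that some $h'$ with $Ah'=a'$ satisfies
$$
0\le h^*+h'\perp s^*+s'\ge0. \tag{6}
$$
The right side says that some $h'$ with $Ah'=a'$ satisfies (3).

For small $h'$ and $s'$, conditions (3) and (6) agree route by route. If $h^*_r>0$, then $h^*_r+h'_r>0$ and $s^*_r=0$, so (6) reads $s'_r=0$. The case $s^*_r>0$ is symmetric, and in the third case the conditions are identical. It remains to show that on either side $h'$ can be chosen small.

Let $C$ be $T$ or $K$, with finitely many generators $u_j$, and let $a'\in AC$. By Carathéodory's theorem, $a'=\sum_{j\in J}\alpha_jAu_j$ with $\alpha_j\ge0$ and $(Au_j)_{j\in J}$ linearly independent. For each of the finitely many such sets $J$, the coefficients depend linearly on $a'$. So $\bar h=\sum_{j\in J}\alpha_ju_j$ satisfies
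$$
\bar h\in C,\qquad A\bar h=a',\qquad \|\bar h\|\le c\|a'\|,
$$
with $c$ independent of $a'$.

If $h'$ satisfies (6), then $h'\in T$, and we take $C=T$. For small $a'$ we have $h^*+\bar h\ge0$. Replacing $h'$ by $\bar h$ leaves the product in (6) unchanged, because it equals $(a^*+a')^\top(b^*+b')$. Hence $\bar h$ satisfies (6).

If $h'$ satisfies (3), we take $C=K$. The product in (4) equals $a'^\top b'$ and is again unchanged. Hence $\bar h$ satisfies (4), and so (3). □

### 3.2. The Main Theorem

**Theorem 5 (Lipschitz Stability and Directional Differentiability).** *Consider the following statements.*

*(a) $S$ is regular at $(\rho^*,x^*)$. That is, for $\rho$ near $\rho^*$ there is exactly one equilibrium $x(\rho)$ near $x^*$, and it is Lipschitz continuous in $\rho$.*

*(b)(i) $D(\rho')$ is a singleton for every $\rho'\in\mathbb R^d$.*

*(b)(ii) $L(z)$ is a singleton for every $z\in\mathbb R^n$.*

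*(c) $D$ is single-valued, positively homogeneous, piecewise linear, and Lipschitz continuous, and*
$$
x=x^*+D(\rho-\rho^*)+o(\|\rho-\rho^*\|)\qquad\text{as }(\rho,x)\to(\rho^*,x^*),\ x\in S(\rho).
$$

*Then (b)(ii) implies (a) and (b)(i), and (b)(i) implies (c). If $\operatorname{rank}B=n$, then (a), (b)(i), and (b)(ii) are equivalent. If $S(\rho)$ is convex for all $\rho$ near $\rho^*$, then (a) holds if and only if $S$ itself is single-valued and Lipschitz continuous near $\rho^*$.*

Together, (a) and (c) say that $x(\cdot)$ is B-differentiable at $\rho^*$, with directional derivative $D(\rho')$ in each direction $\rho'$.

**Proof.** Clearly (b)(ii) implies (b)(i), and the converse holds if $\operatorname{rank}B=n$.

*(b)(ii) implies (a).* By Lemma 3, $L$ is regular at the origin. By (5) and Lemma 2, so is $S_0$.

*(a) implies (b)(ii) if $\operatorname{rank}B=n$.* Choose a matrix $R$ with $BR=I$. The classical implicit function theorem solves $e(Ru,x')=z$ near the origin by a continuously differentiable function $u(z,x')$, with $u(0,0)=0$ and $\nabla_{x'}u(0,0)=0$. Substituting $\rho'=Ru(z,x')$ in (5) gives, near the origin,
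$$
x'\in L(z)\iff x'\in S_0(Ru(z,x')).
$$
By Lemma 2, $L$ is regular at the origin. Its graph is a cone, so existence and uniqueness extend to all $z$ and $x'$ by scaling.

*(b)(i) implies (c).* Lemma 3 gives the properties of $D$. Let $(\rho_k,x_k)\to0$ be nonzero points of the graph of $S_0$, and put $\tau_k=\|\rho_k\|+\|x_k\|$. Since $e(\rho_k,x_k)=B\rho_k+o(\tau_k)$, (5) gives
$$
x_k/\tau_k\in L\big(B\rho_k/\tau_k+o(1)\big).
$$
The graph of $L$ is closed, so every cluster point $(\bar\rho,\bar x)$ of the bounded sequence $(\rho_k,x_k)/\tau_k$ satisfies $\bar x=D(\bar\rho)$. By continuity and homogeneity of $D$, it follows that $x_k-D(\rho_k)=o(\tau_k)$. This also gives $\tau_k\le\|\rho_k\|+\|D(\rho_k)\|+o(\tau_k)$. Hence $\tau_k=O(\|\rho_k\|)$, and the error is $o(\|\rho_k\|)$.

Finally, under (a) the point $x(\rho)$ is isolated in $S(\rho)$ for $\rho$ near $\rho^*$, and a convex set with an isolated point is a singleton. The converse is immediate. □

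**Remark 6 (Monotone Models).** The convexity hypothesis holds if $t(\rho,\cdot)$ and $-g(\rho,\cdot)$ are continuous and monotone. In that case (1) is a variational inequality in $(h,\pi)\in\mathbb R_+^{|\mathcal R|}\times\mathbb R^{|\mathcal C|}$ for the monotone map
$$
(h,\pi)\mapsto\big(\Lambda^\top t(\rho,\Lambda h)-\Gamma\pi,\ \Gamma^\top h-g(\rho,\pi)\big).
$$
A continuous monotone variational inequality over a closed convex set has a convex solution set (Facchinei and Pang 2003, Theorem 2.3.5), and $S(\rho)$ is a linear image of that set.

**Remark 7 (Fixed Demands).** Theorem 5 allows $g$ to be independent of $\pi$. Moreover, if $e$ takes its values in a subspace $Y$, the proof is unchanged when $z$ is restricted to $Y$ and the rank condition is replaced by $\operatorname{range}B=Y$. For constant demands one may take $Y=\mathbb R^{|\mathcal L|}\times\{0\}$. Only cost shifts then enter (b)(ii), and the rank condition concerns $\nabla_\rho t$ alone.

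## 4. Differentiability

The next criterion is Theorem 10 of Patriksson (2004), with its hypotheses amended as above. It was derived there from a theorem of Kyparisis (1990), but it has a direct proof.

By the observation following (1), the route flows associated with $(\rho^*,x^*)$ form the set $H^*=\{h\ge0\mid Ah=a^*\}$. Let $\mathcal R_0$ be the set of routes that carry no flow in any member of $H^*$.

**Theorem 8 (Existence of the Gradient).** *Assume (a) and (b)(i) of Theorem 5, as is the case under (b)(ii). Then $x(\cdot)$ is differentiable at $\rho^*$ if and only if, for every $\rho'$, every $h'$ solving the linear problem with $z=B\rho'$ vanishes on $\mathcal R_0$. The derivative is then $D$.*

**Proof.** By Theorem 5(c), differentiability is equivalent to linearity of $D$.

Suppose that $D$ is linear, and let $h'$ and $h''$ solve the problems for $\rho'$ and $-\rho'$. Then $A(h'+h'')=0$ and $h'+h''\in T$. Hence $h^*+\tau(h'+h'')\in H^*$ for small $\tau>0$. For $r\in\mathcal R_0$, the nonnegative numbers $h'_r$ and $h''_r$ therefore sum to zero, so $h'_r=0$.

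For the converse, we first show that $s'$ vanishes outside $\mathcal R_0$ in every solution. If $h\in H^*$, then $h-h^*\in K$ and $(h-h^*)^\top s'=(Ah-Ah^*)^\top b'=0$. Each term $(h_r-h^*_r)s'_r$ is nonnegative, so each is zero. Together with the first case of (3), this gives $s'_r=0$ whenever $h_r>0$.

If in addition $h'$ always vanishes on $\mathcal R_0$, then the sum of two solutions again satisfies (4). Thus $D$ is additive. Being positively homogeneous, it is linear. □

## 5. Three Illustrative Examples

As printed, Patriksson's Theorem 5 includes in (b)(i) the requirement that $\nabla_\rho t$ and $\nabla_\rho g$ each have full rank. It asserts without further hypotheses that (a), (b)(i), and (b)(ii) are equivalent. The first two examples refute this, whether uniqueness is read locally or globally. The third shows that the joint rank condition does not give global uniqueness. Each example has one OD pair and $\rho^*=0$.

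**Example 9 (Separate Ranks: (a) Does Not Imply (b)).** Take one link, with
$$
t=v+\rho,\qquad g=\exp(\pi-\rho-1).
$$
The demand is positive, so an equilibrium has $\pi=v+\rho$ and $v=\exp(v-1)$. Hence $S(\rho)=\{(1,1+\rho)\}$, and (a) holds. Both $\nabla_\rho t=1$ and $\nabla_\rho g=-1$ have full rank. Yet $D(\rho')$ is the entire line $\pi'=v'+\rho'$, so (b)(i), (b)(ii), and (c) fail.

**Example 10 (Separate Ranks: (b)(i) Does Not Imply (a)).** Take three parallel links, with
$$
t=(v_1+\rho_1,\ 1+\rho_2,\ 1+\rho_3),\qquad g=\exp(\rho_2-\rho_1).
$$
This model is separable and monotone, and $v^*=(1,0,0)$, $\pi^*=1$. Both $\nabla_\rho t=I$ and $\nabla_\rho g=(-1,1,0)$ have full row rank. The sensitivity problem is
$$
v'_1=\pi'-\rho'_1,\qquad v'_2+v'_3=\rho'_2-\pi',\qquad 0\le v'_l\perp\rho'_l-\pi'\ge0\quad(l=2,3).
$$
It gives $v'_2(v'_2+v'_3)=0$, so $v'_2=0$. Then $\pi'=\min\{\rho'_2,\rho'_3\}$, which determines $v'_1$ and $v'_3$. These values do solve the problem, so the printed (b)(i) holds.

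However, for $\rho=(0,\tau,\tau)$ with $\tau>0$, we obtain an equilibrium by taking $\pi=v_1=1+\tau$ and dividing the remaining demand $\exp(\tau)-1-\tau>0$ arbitrarily between links 2 and 3. All these equilibria tend to $x^*$ as $\tau\to0$. Thus (a) fails, and by Theorem 5 so does (b)(ii).

**Example 11 (Uniqueness May Be Only Local).** Take one link, with
$$
t=v+\rho_1,\qquad g=\tfrac13(\pi^2+2)\exp(\rho_2).
$$
At $x^*=(1,1)$ we have $B=I$. The linear problem is $\pi'=v'+z_v$, $v'=\tfrac23\pi'+z_\pi$, which is uniquely solvable for every $z$. Nevertheless, $(2,2)$ also belongs to $S(0)$.

## 6. Conclusions and Extensions

Once its rank and uniqueness conditions are amended, Patriksson's characterization follows from the identity (5) and one contraction argument used twice. The proofs use no property of the matrix $A$. They therefore also apply to restricted route sets and to nonatomic congestion models with additive costs that do not come from a network. We have not examined the results of Patriksson (2004) on subgradients or on limits of stochastic equilibria.
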